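# Sharp Stepsize Thresholds for a Hybrid Proximal Gradient Method with a Linesearch-Free Curvature Test

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the hybrid proximal gradient method of Wang and Liu for minimizing a coercive sum $f+g$, where $\nabla f$ is $L$-Lipschitz. Its variable stepsize strategy tests a curvature estimate built from the gradient at the new iterate, and is meant to work without knowledge of $L$. We show that the strategy, as stated, can fail. For any stepsize parameters, with FISTA inertia or with none, there is a smooth strongly convex function on $\mathbb R^5$ for which an open set of initial points is attracted to a cycle of noncritical points. We then determine how far the convergence theory does extend. Let $\bar\lambda$ be the supremum of the reachable stepsizes and $\mu_0\in(0,1)$ the tolerance of the test. Under the Kurdyka–Łojasiewicz property, the iterates converge if $\bar\lambda L$ is smaller than
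$$\tfrac{1-\mu_0}{2}+\sqrt{\tfrac{1+\mu_0^2}{2}},\qquad 1-\tfrac{\mu_0}{2}+\sqrt{2+\tfrac{\mu_0^2}{2}},\qquad 1-\tfrac{\mu_0}{2}+\sqrt{3+\tfrac{\mu_0^2}{4}}$$
for arbitrary $g$, for convex $g$, and for convex $g$ without inertia, respectively. As a guarantee valid for all choices of the remaining parameters, each constant is best possible. Analogous thresholds are obtained for a family of tests that includes the Barzilai–Borwein quotient.

**Keywords** proximal gradient method, variable stepsize, Kurdyka–Łojasiewicz property, counterexample

**Mathematics Subject Classification** 65K10 · 90C25 · 90C26

## 1 Introduction

The proximal gradient method is the basic tool for the problem
$$\text{(P)}\qquad \min_{x\in\mathbb R^n}F(x)=f(x)+g(x).$$
Throughout, $f$ has an $L$-Lipschitz gradient, $g$ is proper and lower semicontinuous, and $F$ is coercive and bounded below. One step maps $y$ to a point of
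$$T_\lambda(y)=\arg\min_u\Big\{g(u)+\langle\nabla f(y),u-y\rangle+\tfrac1{2\lambda}\|u-y\|^2\Big\}.$$
Under the Kurdyka–Łojasiewicz (KŁ) property, the iterates converge for $\lambda<1/L$, and for $\lambda<2/L$ if $g$ is convex [1].

Li and Lin [12] adapted the inertial scheme FISTA [3] to nonconvex problems by means of the averaged reference value of Zhang and Hager [19]. Wang and Liu [17] simplified this scheme to a hybrid proximal gradient method and studied its convergence rates. Convergence of the whole sequence for methods of Zhang–Hager type has since been proved for all KŁ functions by Qian, Tao, Pan and Qi [15] and by Kanzow and Lehmann [8]. These analyses rest on a sufficient decrease condition.

When $L$ is unknown, one can estimate the curvature along the last step, from $y$ to $x$, and adjust the next stepsize without backtracking. Put
$$D(x,y)=f(x)-f(y)-\langle\nabla f(y),x-y\rangle .$$
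Lan, Li and Xu [9] and Yagishita and Ito [18] use the estimate $2D(x,y)/\|x-y\|^2$, and [18] proves convergence for (P) under the KŁ property. Malitsky and Mishchenko [14] and Latafat et al. [10] use gradient differences for convex problems. Rules that let the stepsize grow freely can fail even on convex functions [5, 14].

The strategy of [17, Algorithm 3] (see also [13]) allows only summable growth, so its stepsizes converge. Its estimate, however, uses the gradient at the new point: it is $2|D(y,x)|/\|x-y\|^2$. The descent inequality [17, (41)], stated there without proof, needs a bound on $D(x,y)$ instead. The two quantities coincide for quadratic $f$, and hence in all experiments of [17]. It may be that $D(x,y)$ was intended, and we treat both versions.

The difference matters. Let $f=2\operatorname{dist}^2(\cdot,K)$, where $K$ is the convex hull of $(3,1,1)$, $(-1,3,-1)$, $(-3,-1,1)$ and $(1,-3,-1)$. Gradient descent with stepsize $1$ has the cycle
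$$(4,0,2)\to(0,4,-2)\to(-4,0,2)\to(0,-4,-2)\to(4,0,2).$$
At every step the estimate of [17] equals $2/3$, so their test, with tolerance $0.99$, finds nothing wrong. On the other hand, the test does certify some stepsizes beyond the classical ranges. The aim of this paper is to find out which ones.

**Our contributions** We consider the tests based on $(1-\omega)D(x,y)+\omega D(y,x)$. The choice $\omega=1$ is that of [17], and $\omega=\frac12$ gives the Barzilai–Borwein quotient [2].

- We prove convergence under three explicit conditions on the limit stepsize: (I) for arbitrary $g$, (II) for convex $g$, and (III) for convex $g$ without inertia and $\omega\ge\frac12$. The proof for (III) does not rely on descent of $F$.
- We show that (I), and (III) for $\omega\ge\frac12$, are sharp for every lower curvature bound on $f$. For $\omega\ge\frac12$, condition (II) is sharp on the class of all $f$ with $L$-Lipschitz gradient, for suitable inertial and acceptance parameters.
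- For $\omega=1$ and any stepsize parameters, we give a strongly convex counterexample with FISTA inertia. Thus Theorems 4.1 and 4.4 of [17] do not hold for the variable stepsize as stated. The constant stepsize results of [17] are not affected.

Cycles were used to disprove convergence of the heavy-ball method by Lessard, Recht and Packard [11]. Finding cycles through the interpolation conditions of Taylor, Hendrickx and Glineur [16] is an idea of Goujaud, Dieuleveut and Taylor [6, 7], and we use it. Here the cycles must also pass the curvature test and attract runs whose stepsize keeps changing.

Section 2 collects preliminaries. Section 3 proves the convergence results, and Section 4 constructs the counterexamples. Section 5 evaluates the thresholds.

## 2 Preliminaries

We write $\partial F$ for the limiting subdifferential and call $x$ critical if $0\in\partial F(x)$. For $m<L$, let $\mathcal F(m,L)$ be the class of differentiable $f$ such that $f-\frac m2\|\cdot\|^2$ and $\frac L2\|\cdot\|^2-f$ are convex. In (P) we assume
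$$f\in\mathcal F(m,L),\qquad -L\le m<L .$$
The case $m=-L$ is the setting of [17]. The cases $m=0$ and $m>0$ are the convex and strongly convex ones.

The first lemma is the standard inequality for smooth convex functions, applied to $f-\frac m2\|\cdot\|^2$.

**Lemma 2.1** [16] *If $f\in\mathcal F(m,L)$, then for all $x,y$,*
$$D(y,x)\ge\frac m2\|x-y\|^2+\frac{\|\nabla f(x)-\nabla f(y)-m(x-y)\|^2}{2(L-m)}.\tag{1}$$

We use the KŁ property only in the following uniform form. Semialgebraic functions and strongly convex functions have this property [4].

**Lemma 2.2** [4] *Suppose that $F$ equals a constant $F^*$ on a compact set $\Omega$ and has the KŁ property at each point of $\Omega$. Then there are $\varepsilon>0$ and a continuous concave function $\varphi$ on $[0,\varepsilon)$, with $\varphi(0)=0$ and $\varphi'>0$ on $(0,\varepsilon)$, such that*
$$\varphi'(F(x)-F^*)\operatorname{dist}(0,\partial F(x))\ge1$$
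*whenever $\operatorname{dist}(x,\Omega)<\varepsilon$ and $0<F(x)-F^*<\varepsilon$.*

The next lemma is a variant of the interpolation theorem of [16] in which the Hessians are also prescribed. It is proved in Appendix A.

**Lemma 2.3** *Let $m<a<L$ and $L>0$. Let finitely many triples $(v_i,f_i,G_i)$ satisfy, for all $i\ne j$,*
$$f_j-f_i-\langle G_i,v_j-v_i\rangle>\frac m2\|v_j-v_i\|^2+\frac{\|G_j-G_i-m(v_j-v_i)\|^2}{2(L-m)}.\tag{2}$$
*Then there is a coercive semialgebraic $f\in\mathcal F(m,L)$ such that $\nabla f(x)-Lx$ is bounded and, near each $v_i$,*
$$f(x)=f_i+\langle G_i,x-v_i\rangle+\tfrac a2\|x-v_i\|^2 .$$

## 3 Convergence of the hybrid method with variable stepsize

For $\omega=1$, the following scheme is Algorithm 2 of [17] combined with their Algorithm 3.

---

**Algorithm 1** Hybrid proximal gradient method with a curvature test

**Step 0.** Take $x_{-1}=x_0\in\operatorname{dom}g$, $c_0=F(x_0)$ and $q_0=1$. Fix $\lambda_1>0$, $\delta>0$, $\eta\in[0,1)$, $\{\alpha_k\}\subset[0,1)$, $0<\mu_1<\mu_0<1$, $\omega\in[0,1]$, and a summable sequence $E_k\ge0$.

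**Step k.** Compute $y_k=x_{k-1}+\alpha_{k-1}(x_{k-1}-x_{k-2})$ and $z_k\in T_{\lambda_k}(y_k)$.

If $F(z_k)\le c_{k-1}-\delta\|z_k-x_{k-1}\|^2$, accept $x_k=z_k$. Otherwise reset $y_k=x_{k-1}$ and take $x_k\in T_{\lambda_k}(y_k)$.

Set $q_k=1+\eta q_{k-1}$, $c_k=(\eta q_{k-1}c_{k-1}+F(x_k))/q_k$, and
$$\ell_k=\frac{2\,|(1-\omega)D(x_k,y_k)+\omega D(y_k,x_k)|}{\|x_k-y_k\|^2}\qquad(\ell_k=0\text{ if }x_k=y_k).$$

If $\lambda_k\ell_k>\mu_0$, set $\lambda_{k+1}=\mu_1/\ell_k$ (a *cut*). Otherwise set $\lambda_{k+1}=\lambda_k+\min\{1,\lambda_k\}E_k$.

---

We assume that the proximal subproblems met by the algorithm have solutions. Let $\bar\lambda_k$ be the stepsizes obtained when no cut occurs. They are nondecreasing and have a finite limit $\bar\lambda$, which we call the *ceiling*. It depends only on $\lambda_1$ and $\{E_k\}$.

**Lemma 3.1** (cf. [17, Lemma 4.1]) *The stepsizes converge to some $\lambda^*\in(0,\bar\lambda]$, and only finitely many cuts occur.*

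*Proof* Since $\ell_k\le L$, induction gives $\min\{\lambda_1,\mu_1/L\}\le\lambda_k\le\bar\lambda_k$. Since $\lambda_{k+1}\le\lambda_k+E_k$, the sequence converges. A cut multiplies the stepsize by less than $\mu_1/\mu_0<1$, so the cuts eventually stop. ∎

Put $s_k=x_k-x_{k-1}$. The optimality condition of the proximal step gives
$$\xi_k:=\nabla f(x_k)-\nabla f(y_k)-\frac{x_k-y_k}{\lambda_k}\in\partial F(x_k),\qquad \|\xi_k\|\le\Big(L+\frac1{\lambda_k}\Big)\|x_k-y_k\|.\tag{3}$$
The conclusion we aim for is the following.

**(C)** The sequence $\{x_k\}$ is bounded, $s_k\to0$, $\{F(x_k)\}$ converges, and all accumulation points are critical. If $F$ has the KŁ property at its critical points, then $\sum_k\|s_k\|<\infty$, so $\{x_k\}$ converges.

The next lemma is a version of the arguments in [1, 8, 15]. A proof is given in Appendix B.

**Lemma 3.2** *Suppose that there are real numbers $H_k$ and constants $a,C>0$ such that, for all large $k$,*
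$$H_k\le H_{k-1}-a\|s_k\|^2,\qquad 0\le H_k-F(x_k)\le C(H_{k-1}-H_k).$$
*Then* (C) *holds.*

For $\omega>0$ and $\beta\in\{1,2\}$, define
$$\nu_\beta=\beta-\frac{\beta-\mu_0}{\omega}\le\mu_0,\qquad\text{so that}\quad(1-\omega)\beta+\omega\nu_\beta=\mu_0 .$$
For the test of [17], $\nu_1=\nu_2=\mu_0$. Our three conditions on a stepsize $\lambda>0$ are
$$(\nu_1-\lambda m)(\lambda L-1)<\tfrac14(1-\nu_1)^2,\tag{I}$$
$$(\nu_2-\lambda m)(\lambda L-2)<\tfrac14(2-\nu_2)^2,\tag{II}$$
$$(\nu_2-\lambda m)(\lambda L-2)<2-\nu_2.\tag{III}$$

**Remark 3.1** Conditions (I) and (II) can fail only if both factors on the left are positive. Indeed, if both are negative, their absolute values sum to less than $\beta-\nu_\beta$, so their product is less than $\frac14(\beta-\nu_\beta)^2$. If $\omega\ge\frac12$, then $-2<\nu_2<1$, and (II) implies (III).

**Theorem 3.1** *For any inertial sequence,* (C) *holds in each of the following cases:*

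1. *$\omega=0$;*
2. *$\omega>0$ and $\lambda^*$ satisfies* (I)*;*
3. *$\omega>0$, $g$ is convex and $\lambda^*$ satisfies* (II)*.*

*Proof* Let $\beta=1$ in the first two cases and $\beta=2$ in the third. When $x_k\ne y_k$, put
$$\rho_k=\frac{2\lambda_kD(x_k,y_k)}{\|x_k-y_k\|^2},\qquad\rho_k'=\frac{2\lambda_kD(y_k,x_k)}{\|x_k-y_k\|^2}.$$
Both numbers lie in $[\lambda_km,\lambda_kL]$.

**Step 1.** We show that $\rho_k\le\beta-\varepsilon$ for some $\varepsilon>0$ and all large $k$. For $\omega=0$ this follows from Lemma 3.1.

Let $\omega>0$. We have $D(x,y)+D(y,x)=\langle\nabla f(x)-\nabla f(y),x-y\rangle$. Hence (1) and the Cauchy–Schwarz inequality give, with indices omitted,
$$(\rho'-\lambda m)(\lambda L-\lambda m)\ge\Big(\frac{\rho+\rho'}2-\lambda m\Big)^2,\quad\text{that is,}\quad(\rho'-\lambda m)(\lambda L-\rho)\ge\tfrac14(\rho-\rho')^2.\tag{4}$$
Suppose that $(\rho_k,\rho'_k)$ has an accumulation point $(\rho,\rho')$ with $\rho\ge\beta$. Since the cuts stop, $(1-\omega)\rho+\omega\rho'\le\mu_0$, and so $\rho'\le\nu_\beta$. The factors in (4) are nonnegative. Therefore
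$$(\nu_\beta-\lambda^*m)(\lambda^*L-\beta)\ge(\rho'-\lambda^*m)(\lambda^*L-\rho)\ge\tfrac14(\beta-\nu_\beta)^2,$$
contrary to the hypothesis.

**Step 2.** Suppose that $y_k=x_{k-1}\ne x_k$. The definition of $T_\lambda$, or the subgradient inequality when $g$ is convex, gives
$$g(x_k)+\langle\nabla f(x_{k-1}),s_k\rangle\le g(x_{k-1})-\frac{\beta}{2\lambda_k}\|s_k\|^2 .$$
Thus $F(x_k)\le F(x_{k-1})-(\beta-\rho_k)\|s_k\|^2/(2\lambda_k)$.

Put $H_k=\max\{c_k,F(x_k)\}$ and $a=\min\{\delta,\varepsilon/(2\bar\lambda)\}$. For large $k$, both branches of the algorithm give
$$F(x_k)\le H_{k-1}-a\|s_k\|^2.$$
Since $c_k=(1-1/q_k)c_{k-1}+F(x_k)/q_k$ and $1/q_k\ge1-\eta$, we get $H_k\le\eta H_{k-1}+(1-\eta)F(x_k)$. Hence
$$H_k\le H_{k-1}-(1-\eta)a\|s_k\|^2,\qquad(1-\eta)(H_k-F(x_k))\le\eta(H_{k-1}-H_k),$$
and Lemma 3.2 applies. ∎

Beyond (II), a step may pass the test and still increase $F$. Without inertia, such an increase is paid for by a decrease of $\|\xi_k\|$, as long as (III) holds.

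**Theorem 3.2** *Let $\omega\in[\frac12,1]$ and $\alpha_k\equiv0$, and let $g$ be convex. If $\lambda^*$ satisfies* (III)*, then* (C) *holds.*

*Proof* By Theorem 3.1 and Remark 3.1, we may assume that $\lambda^*L>2$ and $\lambda^*m<1$. Let $k$ be large, and write
$$\lambda=\lambda_k,\quad s=s_k,\quad p=-\lambda\xi_k=s-\lambda(\nabla f(x_k)-\nabla f(x_{k-1})),$$
$$d=\lambda D(x_{k-1},x_k),\qquad e=\|s\|^2-\lambda D(x_k,x_{k-1}).$$
Then $\langle p,s\rangle=e-d$. As in Step 2 above, $e\le\lambda(F(x_{k-1})-F(x_k))$.

Inequality (1) reads
$$2\lambda(L-m)\,d\ge\lambda^2m(L-m)\|s\|^2+\|(1-\lambda m)s-p\|^2 .$$
Expanding the square and substituting for $\langle p,s\rangle$, we obtain
$$2(1-\lambda m)e+2(\lambda L-1)d\ge\|p\|^2+\big(1+\lambda m(\lambda L-2)\big)\|s\|^2.\tag{5}$$
No cut occurs, so $(1-\omega)(\|s\|^2-e)+\omega d\le\frac{\mu_0}2\|s\|^2$. Equivalently, $2d\le\nu_2\|s\|^2+2\frac{1-\omega}{\omega}e$. Inserting this in (5) gives
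$$F(x_{k-1})-F(x_k)\ge\gamma_k\Big(\|\xi_k\|^2+(\Gamma_k-1)\frac{\|s_k\|^2}{\lambda_k^2}\Big),\tag{6}$$
where
$$\gamma_k=\frac{\lambda_k}{2(1-\lambda_km)+2(\lambda_kL-1)\frac{1-\omega}\omega},\qquad\Gamma_k=2-\nu_2-(\nu_2-\lambda_km)(\lambda_kL-2).$$
These numbers converge to limits $\gamma>0$ and $\Gamma$, and $\Gamma>0$ by (III).

Next, $-s_k/\lambda_k-\nabla f(x_{k-1})\in\partial g(x_k)$ and $\xi_{k-1}-\nabla f(x_{k-1})\in\partial g(x_{k-1})$. Monotonicity of $\partial g$ therefore gives $\|s_k\|\le\lambda_k\|\xi_{k-1}\|$.

Choose $\gamma'\in(0,\gamma)$ with $\gamma'+\gamma(\Gamma-1)>0$, and put $H_k=F(x_k)+\gamma'\|\xi_k\|^2$. By (6), there is $a>0$ such that, for large $k$,
$$H_{k-1}-H_k\ge\big(\gamma'+\gamma_k(\Gamma_k-1)\big)\frac{\|s_k\|^2}{\lambda_k^2}\ge a\|s_k\|^2 .$$
By (3), $H_k-F(x_k)=O(\|s_k\|^2)$. Lemma 3.2 applies. ∎

## 4 Cycles that pass the test

We say that a condition is *reversed* if the opposite strict inequality holds. In each construction we run the method with the stepsizes $\bar\lambda_k$ and check that no cut is triggered. The run is then a run of Algorithm 1 with $\lambda^*=\bar\lambda$.

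**Theorem 4.1** *Let $\omega\in(0,1]$ and $\alpha_k\equiv0$, and suppose that* (I) *is reversed at $\bar\lambda$. Then there are a coercive semialgebraic $f\in\mathcal F(m,L)$ on $\mathbb R^2$ and a regular polygon with the following property. If $g$ is the indicator function of the vertex set, every run visits every vertex infinitely often.*

*Proof* Write $\lambda=\bar\lambda$. Choose $\rho'<\nu_1$ close to $\nu_1$, and then $\rho>1$ close to $1$, so that (4) holds strictly and
$$0<(1-\omega)\rho+\omega\rho'<\mu_0,\qquad\rho+\rho'<2,\qquad1<\frac{\rho-\rho'}{2-\rho-\rho'}<2.$$
Put $b=(\rho+\rho')/(2\lambda)$ and $\tau=(\rho-\rho')/(4\lambda)$.

Let $v_i$ be the vertices, in counterclockwise order, of a regular $N$-gon with center $0$, side $1$ and circumradius $R$. Let $t_i$ be the counterclockwise unit tangent to the circumcircle at $v_i$. We prescribe
$$f_i=0,\qquad G_i=bv_i-\tau t_i .$$
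For $i\ne j$ and $r=\|v_j-v_i\|\ge1$, we have
$$-\langle G_i,v_j-v_i\rangle\ge\frac b2r^2-\tau r\ge\frac{\rho'}{2\lambda}r^2,\qquad\|G_j-G_i-m(v_j-v_i)\|^2=\Big((b-m)^2+\frac{\tau^2}{R^2}\Big)r^2 .$$
Since (4) is strict, (2) holds for large $N$. Let $f$ be given by Lemma 2.3, with any $a\in(m,L)$.

For $0<\lambda'\le\lambda$, the point $v_i-\lambda'G_i$ lies ahead of $v_i$ by the angle
$$\arctan\frac{\lambda'\tau}{(1-\lambda'b)R},$$
which increases with $\lambda'$. At $\lambda'=\lambda$, the ratio of this angle to $2\pi/N$ tends to
$$\frac{\rho-\rho'}{2(2-\rho-\rho')}\in(\tfrac12,1)\qquad\text{as }N\to\infty.$$
So, for large $N$, we have $T_{\lambda'}(v_i)\subset\{v_i,v_{i+1}\}$ for all $\lambda'\le\lambda$, and $T_{\lambda'}(v_i)=\{v_{i+1}\}$ for $\lambda'$ close to $\lambda$.

A step that stays at $v_i$ causes no cut. For a step to $v_{i+1}$,
$$2D(v_{i+1},v_i)=b+2\tau\cos\tfrac\pi N,\qquad2D(v_i,v_{i+1})=b-2\tau\cos\tfrac\pi N .$$
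These numbers tend to $\rho/\lambda$ and $\rho'/\lambda$, so there is no cut if $N$ is large. Hence $\lambda_k\to\lambda$, and eventually each step advances by one vertex. ∎

In the remaining examples $g=0$. Multiplying $f,m,L,\delta$ by $\bar\lambda$ and dividing the sequence $\bar\lambda_k$ by $\bar\lambda$, we may assume in the proofs that $\bar\lambda=1$.

We apply Lemma 2.3 with $a=1$. For $y$ near a data point $v$ with prescribed gradient $G$, this gives
$$T_\lambda(y)=(v-G)+(1-\lambda)\big(y-(v-G)\big).\tag{7}$$
Formula (7) makes the cycles attracting.

**Theorem 4.2** *Let $\omega\in[\frac12,1]$, $\alpha_k\equiv0$ and $g=0$, and suppose that* (III) *is reversed at $\bar\lambda$. Then there are a coercive semialgebraic $f\in\mathcal F(m,L)$ on some $\mathbb R^n$ and a nonempty open set of initial points whose runs approach a cycle of noncritical points. If $\nu_2>0$, in particular if $\omega=1$, one can take $n=5$ and a cycle of length four.*

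*Proof* By Remark 3.1, $L>2$ and $m<\nu_2\le\mu_0$. Decreasing $L$ slightly, we may assume that $\bar\lambda_kL\ne1$ for all $k$. Choose $\nu\in(-2,\nu_2)$, positive if $\nu_2>0$, such that
$$(\nu-m)(L-2)>2-\nu,\qquad0<2(1-\omega)+\omega\nu<\mu_0.\tag{8}$$
Put
$$r=-\frac\nu2,\qquad A=\frac{1-m}{L-m}\in(0,1),\qquad B=-\frac{mL}{2(L-m)}.$$
The first inequality in (8) is equivalent to
$$-r>A(1-r)-B.\tag{9}$$

**Step 1. The cycle.** We look for a periodic sequence $v_i$ whose edges $u_i=v_i-v_{i-1}$ satisfy $\langle u_i,u_{i+l}\rangle=r_l$, with $r_0=1$ and $r_1=r$. We prescribe $f_i=0$ and $G_i=-u_{i+1}$.

Put $V_j=\|v_{i+j}-v_i\|^2$. Then
$$\|G_{i+j}-G_i\|^2=2(1-r_j),\qquad\langle G_{i+j}-G_i,v_{i+j}-v_i\rangle=1-r_j .$$
So the two inequalities (2) for the pair $v_i,v_{i+j}$ become
$$\min\Big\{\sum_{l=0}^{j-1}r_l,\ -\sum_{l=1}^{j}r_l\Big\}>A(1-r_j)-BV_j.\tag{10}$$
It suffices to check them for $j$ up to half the period.

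*Case 1: $\nu_2>0$.* Here $-\frac12<r<0$. Take the skew quadrilateral
$$v_i=\Big(\sqrt{\tfrac{1+r}2}\cos\tfrac{i\pi}2,\ \sqrt{\tfrac{1+r}2}\sin\tfrac{i\pi}2,\ \tfrac{(-1)^i}2\sqrt{-r}\Big).$$
It has $r_0=1$, $r_1=r$ and $r_2=-1-2r$. For $j=1$, (10) is (9). For $j=2$, it reads $1+r>2(1+r)(A-B)$. This holds because (9) gives $A-B<-r(1-A)<\frac12$.

*Case 2: $\nu_2\le0$.* Here $0<r<1$, and $B>0$ by (9). Choose an integer $N\geq3$ such that $t=r/(1-2/N)<1$. Define $S$ on $\mathbb R^N$ by $Se_i=e_{i+1}$ for $i<N$ and $Se_N=-e_1$. With $\mathbf 1=e_1+\dots+e_N$, put
$$u_i=\big(\sqrt{1-t}\,S^ie_1,\ \sqrt{t/N}\,S^i\mathbf 1\big).$$
Since $u_{i+N}=-u_i$, these edges form a cycle of period $2N$. We have $r_l=t(1-2l/N)$ for $1\le l<N$, and $r_N=-1$.

For $j<N$, the sum $\sum_{l=1}^jr_l=tj(N-j-1)/N$ is nonnegative. Hence, for $1\le j\le N$,
$$V_j\ge j,\qquad\sum_{l=0}^{j-1}r_l\ge1,\qquad\sum_{l=1}^jr_l\le jr,\qquad1-r_j\le j(1-r).$$
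The left side of (10) is thus at least $-jr$, and the right side is at most $j(A(1-r)-B)$. So (10) follows from (9).

In both cases, let $f_0$ be the function given by Lemma 2.3.

**Step 2. Late iterations.** For the step from $v_i$ to $v_{i+1}$, the curvature estimate of $f_0$ equals $2(1-\omega)+\omega\nu<\mu_0$. Choose $\varepsilon\in(0,1)$ so small that, on the open balls $U_i$ of radius $\varepsilon$ about $v_i$, formula (7) holds and the estimate is below $\mu_0$ for every step from $U_i$ to $U_{i+1}$.

Choose $k_0$ with $1-\bar\lambda_k\le\varepsilon/2$ for $k>k_0$. By (7), these later steps map $U_i$ into $U_{i+1}$. A gradient trajectory that lies in $U_0$ at time $k_0$ therefore follows the cycle forever, at distance at most $2(1-\bar\lambda_k)\to0$.

**Step 3. Early iterations.** The map $x\mapsto x-\bar\lambda_k\nabla f_0(x)$ is the sum of $(1-\bar\lambda_kL)x$ and a bounded continuous map. By Brouwer's fixed point theorem it is onto. Hence the first $k_0$ gradient steps map some nonempty bounded open set $U$ into $U_0$.

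To prevent cuts during these steps, we add two variables. Choose $\max\{m,0\}<\sigma_1<\sigma_2<\mu_0$ and put
$$f(x,w)=f_0(x)+\tfrac12\sigma_1(w^1)^2+\tfrac12\sigma_2(w^2)^2 .$$
Start with $x_0\in U$ and $w_0^1,w_0^2>W$. Then $w_k^j=(1-\bar\lambda_k\sigma_j)w_{k-1}^j$ decreases to $0$.

For $k\le k_0$, the contribution of the $x$-variables to the numerator of $\ell_k$ is bounded independently of $W$, while $\|w_k-w_{k-1}\|\to\infty$ as $W\to\infty$. Thus $\ell_k\le\sigma_2+o(1)<\mu_0$ for large $W$. For $k>k_0$, each of the two blocks has estimate below $\mu_0$, and hence so does $f$.

No cut occurs, and the run approaches the points $(v_i,0)$, where $\|\nabla f\|=1$. ∎

Theorem 4.2 restricts only the ceiling, so it covers runs that start with $\lambda_1<1/L$. At the price of a larger Lipschitz constant, the example also survives inertia.

**Theorem 4.3** *Let $\omega=1$ and $g=0$. Suppose that the nonzero $\alpha_k$ are bounded below by some $\underline\alpha>0$, as they are for FISTA. Let all other parameters be arbitrary. Then there are a strongly convex function on $\mathbb R^5$ with Lipschitz gradient and a nonempty open set of initial points whose runs approach a cycle of four noncritical points.*

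*Proof* Choose $m>0$ small and $L$ large, so that (III) is reversed. Take the function $f$ from the proof of Theorem 4.2, and fix one of the gradient trajectories $X_k=(x_k,w_k)$ constructed there. Let $K_0$ be its closed convex hull, and let $Y$ be the closure of
$$\{X_k+\alpha(X_k-X_{k-1}):\ k\ge1,\ \underline\alpha\le\alpha\le1\}.$$

**Step 1.** We show that the compact sets $Y$ and $K_0$ are disjoint.

The slope $\sigma_2w^2_{k-1}/(\sigma_1w^1_{k-1})$ of the segment $[w_{k-1},w_k]$ is strictly decreasing in $k$. These segments, together with the origin, therefore form the graph of a convex function with a kink at each $w_k$, $k\ge1$. The point $w_k+\alpha(w_k-w_{k-1})$ lies outside its epigraph. Hence $X_k+\alpha(X_k-X_{k-1})\notin K_0$.

The remaining points of $Y$ have the form $(v_i+\alpha(v_i-v_{i-1}),0)$. Since all $w_k^1$ are positive, $K_0\cap\{w=0\}$ is the convex hull of the points $(v_i,0)$. All $v_i$ have the same norm, and $v_i+\alpha(v_i-v_{i-1})$ has a larger norm. So these points are not in $K_0$ either.

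**Step 2.** Put $3\varepsilon'=\operatorname{dist}(Y,K_0)$, and let $K$ be the closed $\varepsilon'$-neighborhood of $K_0$.

The first $k_0$ steps are continuous. By (7) and the recursion for $w_k$, later steps do not increase the distance between nearby trajectories. So all gradient trajectories starting near $X_0$ stay within $\varepsilon'/3$ of $X_k$. They lie in $K$, and their extrapolated points with $\alpha\ge\underline\alpha$ lie in a bounded set at distance at least $\varepsilon'$ from $K$.

Now let
$$F=f+\tfrac M2\operatorname{dist}^2(\cdot,K).$$
On $K$, the values and gradients of $f$ are unchanged. A candidate $z_k$ computed from one of the extrapolated points has norm at least $\bar\lambda_1M\varepsilon'-O(1)$. For large $M$, we thus have $F(z_k)>\max_Kf\ge c_{k-1}$, and the candidate is rejected.

If $k=1$ or $\alpha_{k-1}=0$, both branches give the plain gradient step. By induction, Algorithm 1 applied to $F$ reproduces the gradient trajectories of $f$, without cuts. ∎

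Finally, inertia can destroy convergence in the whole range between (II) and (III). In the next example, one plain step goes slightly uphill. Inertial steps then carry the iterate around a long loop, at constant objective value, back to the starting point.

**Theorem 4.4** *Let $m=-L$, $\omega\in[\frac12,1]$, $\eta\in(0,1)$ and $g=0$. Suppose that* (II) *is reversed at $\lambda$. Then there are a coercive semialgebraic $f\in\mathcal F(-L,L)$ on $\mathbb R^2$ and a constant inertia $\alpha_k\equiv\alpha\in(0,1)$ with the following property. If $\delta$ is small enough, $\bar\lambda=\lambda$, and $\lambda_1$ is close enough to $\lambda$, then the runs from a nonempty open set approach a cycle that contains a noncritical point.*

*Proof* Normalize $\lambda=1$, so that $L>2$. For $m=-L$, the two inequalities (2) for a pair of points are equivalent to
$$\Big|f_j-f_i-\tfrac12\langle G_i+G_j,v_j-v_i\rangle\Big|<\frac L4\|v_j-v_i\|^2-\frac{\|G_j-G_i\|^2}{4L}.\tag{11}$$

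Choose $\gamma\in(-1,\nu_2/2)$ close to $\nu_2/2$, so that $(2\gamma+L)(L-2)>(1-\gamma)^2$. This inequality can be written in either of the forms
$$L^2-2(1-\gamma)L-(1+\gamma)^2>0,\qquad L^2+2\gamma L-\gamma^2>2L+1+2\gamma .$$
We also have $L^2-2|\gamma|L-\gamma^2>0$. For $\gamma\le0$ this follows from the second form, and for $0<\gamma<\frac12$ it follows from $L>2$. Hence there is $h\in(0,\frac12)$ such that
$$h+\frac{1-\gamma}2<\frac L4-\frac{(1+\gamma)^2}{4L},\qquad h+\frac{|\gamma|}2<\frac L4-\frac{\gamma^2}{4L},\tag{12}$$
$$0<2(1-\omega)(1+h)+2\omega(\gamma-h)<\mu_0.\tag{13}$$

**Step 1. The loop.** Let $e,e'$ be an orthonormal basis. Take a smooth curve $X:[0,1]\to\mathbb R^2$ with $\|X'\|\ge1$, injective except that $X(0)=X(1)=0$, such that $X(t)=te$ near $0$ and $X(t)=10(t-1)e'$ near $1$. Take a smooth function $\chi$ equal to $0$ near $0$ and to $1$ near $1$. For a large integer $P$, put
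$$v_k=PX(k/P)-\chi(k/P)e\quad(0\le k<P),\qquad v_P=v_0=0,$$
$$u_k=v_{k-1}+\alpha(v_{k-1}-v_{k-2})\quad(2\le k\le P+1).$$
Here $\alpha\in(1-1/P,1)$ avoids the finitely many values for which $u_k=v_k$ for some $2\le k<P$.

The first points of the loop are $v_k=ke$, and the last ones are $v_k=-e-10(P-k)e'$. The distance of the other points from the origin tends to infinity with $P$. For large $P$, the points $v_0,\dots,v_{P-1}$ are at mutual distance at least $\frac12$. Moreover, uniformly as $P\to\infty$,
$$u_k-v_k=O(1/P)\quad(2\le k<P),\qquad u_P\to-e,\qquad u_{P+1}\to e+10e'.$$
We prescribe the following data.

| point | $v_0$ | $v_1$ | $u_P$ | $v_k$, $2\le k<P$ | $u_k$, $2\le k<P$ | $u_{P+1}$ |
|---|---|---|---|---|---|---|
| value | $0$ | $h$ | $1$ | $0$ | $\Vert u_k-v_k\Vert^2$ | $2h$ |
| gradient | $-e$ | $\gamma e$ | $u_P$ | $u_k-v_k$ | $u_k-v_k$ | $0$ |

**Step 2. Interpolation.** Call the points in the last three columns *flat*. Their gradients are $O(1/P)$. We check (11) for large $P$.

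- For a pair $(u_k,v_k)$ with $2\le k<P$, the left side is zero and the right side is positive.
- A pair at distance $r\ge\frac52$ contains a flat point. The left side is at most $1+(\frac12+o(1))r$, and the right side is at least $\frac12r^2-\frac18-o(1)$.
- Any other pair of flat points is at distance at least $\frac13$ and does not involve $u_{P+1}$. The left side is $o(1)$, and the right side is bounded away from zero.
- The remaining pairs tend to one of $(-e,0)$, $(0,e)$, $(e,2e)$, $(-e,e)$, $(0,2e)$, $(e,3e)$. For the first, the two sides tend to $0$ and $L/4$. The next two are covered by (12). For the last three, the left sides tend to $|h-\gamma|$, $1$ and $|h+\gamma|$, all below $\frac32$, while the limits of the right sides exceed $2-\frac9{32}$.

Let $f$ be given by Lemma 2.3.

**Step 3. The run.** With stepsize $1$, the gradient step maps $v_0$ to $v_1$, maps $u_k$ to $v_k$ for $2\le k\le P$, and fixes $u_{P+1}$. The curvature estimate is below $\mu_0$ for $v_0\to v_1$, by (13). It is zero for $u_k\to v_k$ with $k<P$, and it is $o(1)$ for $u_P\to v_0$.

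The number $c_k$ is an average of the past values, in which $F(x_j)$ has weight $\eta^{k-j}/q_k\ge(1-\eta)\eta^{k-j}$. Along the periodic sequence $v_0,v_1,\dots$, we therefore have
$$(1-\eta)\eta^Ph\le c_k\le h\qquad(k\ge1).$$
If $\delta$ is small, the candidates $v_2,\dots,v_P$, of value $0$, are accepted. The candidate $u_{P+1}$, of value $2h$, is rejected, and the plain step from $v_0$ to $v_1$ follows.

All these decisions hold with a margin independent of $k$. They remain the same if the iterates are within a small distance $\varepsilon$ of the cycle and the stepsizes are close to $1$. By (7), if $\lambda_1$ is close enough to $1$, each step keeps the iterates within distance $\varepsilon$, and in fact within $O(1-\bar\lambda_k)$. So every run starting near $v_0$ approaches the cycle, and $\nabla f(v_0)=-e\neq0$. ∎

## 5 Numerical values of the thresholds

For $m\le0$, each of (I)–(III), in the range of $\omega$ where we use it, holds on an interval of stepsizes that starts at $0$. Since $\lambda^*\le\bar\lambda$, it suffices to check the condition at the ceiling.

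For $m>0$ and $\omega=1$, put $\kappa=L/m$. If $\mu_0\kappa\le\beta$, the factors $\mu_0-\lambda m$ and $\lambda L-\beta$ are never both positive. Otherwise
$$\max_{\lambda>0}\,(\mu_0-\lambda m)(\lambda L-\beta)=\frac{(\mu_0\kappa-\beta)^2}{4\kappa}.$$
So each condition holds for all stepsizes exactly when $\kappa$ is below a critical value. Solving the resulting quadratic equations gives Table 1.

**Table 1** Thresholds for the test of [17] ($\omega=1$, $\mu=\mu_0$). The numbers in parentheses are for $\mu_0=0.99$, the value used in [17].

| | bound on $\bar\lambda L$, general $f$ | bound on $\bar\lambda L$, convex $f$ | bound on $\kappa$, strongly convex $f$, any ceiling |
|---|---|---|---|
| arbitrary $g$, any inertia | $\frac{1-\mu}2+\sqrt{\frac{1+\mu^2}2}$ (1.000013) | $\frac{(1+\mu)^2}{4\mu}$ (1.000025) | $\frac1{\mu^2}$ (1.020) |
| convex $g$, any inertia | $1-\frac\mu2+\sqrt{2+\frac{\mu^2}2}$ (2.083) | $\frac{(2+\mu)^2}{4\mu}$ (2.258)† | $\frac4{\mu^2}$ (4.081)† |
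| convex $g$, no inertia | $1-\frac\mu2+\sqrt{3+\frac{\mu^2}4}$ (2.306) | $1+\frac2\mu$ (3.020) | $\frac{4+2\sqrt{4-\mu^2}}{\mu^2}$ (7.627) |

Below each entry, (C) holds for every problem in the class and every choice of the remaining parameters. Above each unmarked entry, it fails for some such problem and parameters, by Theorems 4.1, 4.2 and 4.4. The two entries marked † are proved sufficient only; the true thresholds lie between them and the entries directly below. We do not decide the cases of equality.

For the fully nonconvex problem (P) and $\mu_0=0.99$, the test of [17] thus extends the classical range $\lambda<1/L$ by about $0.001\%$. The Barzilai–Borwein test has $\nu_2=2\mu_0-2<0$, so it is safe for every ceiling when $f$ and $g$ are convex. For general $f$, convex $g$ and no inertia, its sharp bound on $\bar\lambda L$ is
$$2-\mu_0+\sqrt{(2-\mu_0)^2+2\mu_0}.$$

Finally, for $m=-L$ and any $\omega>0$, condition (I) is reversed once $\bar\lambda L$ is large. By Theorems 3.1 and 4.1, $\omega=0$ is therefore the only test in the family that guarantees (C) for problem (P) without information on $L$.

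## A Proof of Lemma 2.3

Subtracting $\frac m2\|\cdot\|^2$ from the data, and $m$ from $a$ and $L$, reduces the construction to $m=0$. Let $h_\varepsilon(t)=t^2/2$ for $0\le t\le\varepsilon$ and $h_\varepsilon(t)=\varepsilon t-\varepsilon^2/2$ for $t>\varepsilon$. Define
$$\phi_i(p)=\langle p,v_i\rangle-f_i+\frac{\|p-G_i\|^2}{2L}+\Big(\frac1a-\frac1L\Big)h_\varepsilon(\|p-G_i\|),\qquad\phi=\max_i\phi_i .$$
The function $\phi$ is semialgebraic, and it is the sum of $\|p\|^2/(2L)$ and a convex Lipschitz function. Hence its conjugate $f=\phi^*$ is semialgebraic and convex, with an $L$-Lipschitz gradient. The relation $x\in\partial\phi(\nabla f(x))$ shows that $\nabla f(x)-Lx$ is bounded.

By (2), for $j\ne i$ and small $\varepsilon$,
$$\phi_i(G_i)-\phi_j(G_i)=f_j-f_i-\langle G_i,v_j-v_i\rangle-\frac{\|G_j-G_i\|^2}{2L}-O(\varepsilon)>0.$$
So $\phi(p)=\langle p,v_i\rangle-f_i+\|p-G_i\|^2/(2a)$ near $G_i$. For $x$ near $v_i$, the supremum defining $f(x)$ is attained at $p=G_i+a(x-v_i)$, which gives the stated formula.

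After adding back $\frac m2\|\cdot\|^2$, the map $\nabla f(x)-Lx$ is bounded for the original $L>0$. Hence $f$ is coercive. ∎

## B Proof of Lemma 3.2

The sequence $H_k$ is eventually nonincreasing and is bounded below, so it has a limit $F^*$. The hypotheses give $s_k\to0$ and $F(x_k)\to F^*$. By coercivity, $\{x_k\}$ is bounded. Since $\|x_k-y_k\|\le\|s_k\|+\|s_{k-1}\|$, (3) gives $\xi_k\to0$.

Let $x_{k_j}\to\bar x$. Comparing $x_{k_j}$ with $\bar x$ in the proximal subproblem gives $\limsup_j g(x_{k_j})\le g(\bar x)$. With lower semicontinuity, this yields $F(\bar x)=F^*$, and hence $0\in\partial F(\bar x)$.

Now assume the KŁ property, and apply Lemma 2.2 to the set of accumulation points. Put $r_k=H_k-F^*$. If $r_k=0$ for some large $k$, the iterates are eventually constant. Otherwise put $b_k=\sqrt{r_{k-2}-r_k}$. After enlarging $C$, we have for large $k$
$$\|s_k\|\le Cb_k,\qquad\|\xi_k\|\le Cb_k,\qquad r_k\le F(x_k)-F^*+Cb_k^2 .$$
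If $F(x_k)-F^*\ge r_k/2$, the KŁ inequality gives $C\varphi'(r_k/2)b_k\ge1$. If not, then $r_k\le2Cb_k^2$. In both cases the concave function
$$\psi(r)=2C\varphi(r/2)+2\sqrt{2Cr}$$
satisfies $\psi'(r_k)b_k\ge1$. Consequently $b_{k+2}^2\le b_k\big(\psi(r_k)-\psi(r_{k+2})\big)$, and so
$$2b_{k+2}\le b_k+\psi(r_k)-\psi(r_{k+2}).$$
Summing over $k$ gives $\sum_kb_k<\infty$, and therefore $\sum_k\|s_k\|<\infty$. ∎
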